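\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\title{A Simpler Proof for a Simplest Undecidable Modal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CORE}{\ensuremath{\mathrm{coRE}}}
\newcommand{\sat}[1]{\ensuremath{\mathsf{K}(#1)\mbox{-}\mathsf{SAT}}}
\newcommand{\ow}{\rightharpoonup}
\newcommand{\fsq}{\hat\varphi^{\mathrm{square}}}
\newcommand{\tiling}{\ensuremath{\mathrm{Tiling}}}
\newcommand{\decisionproblem}[3]{\begin{center}
\begin{tabular}{ll}
\textit{Problem:} & #1 \\
\textit{Input:} & #2 \\
\textit{Question:} & #3
\end{tabular}
\end{center}}

\begin{document}

\maketitle

\begin{abstract}
Hemaspaandra and Schnoor showed that there is a universal first-order formula without equality such that (local) satisfiability of uni-modal formulas on its frames is \CORE-complete. We give a short proof of this theorem by a direct reduction from origin-constrained tiling. Our frame condition is one clause in four variables. The same clause closes the squares of a grid and makes the whole grid visible from a single world, so no detour through global satisfiability is needed.
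\end{abstract}

\section{Introduction}

Applications of modal logic usually come with a restriction on the frames, such as reflexivity, symmetry, or transitivity. Beginning with Ladner~\cite{Lad77}, much work has studied how such restrictions affect the complexity of satisfiability. Many of them can be written as universal first-order formulas, and large families of these formulas lead to decidable uni-modal logics. Examples are the universal Horn formulas~\cite{MO12,MOK15} and the universal formulas that imply transitivity~\cite{MO13}.

Decidability does not extend to all universal formulas. Hemaspaandra~\cite{Hem96} found one, using equality, for which \emph{global} satisfiability is undecidable. Hemaspaandra and Schnoor~\cite{HS11} then obtained undecidability for ordinary, \emph{local} satisfiability, and without equality. Our goal is to prove their theorem as simply as possible.

A proof by tiling has two tasks. It must make the models contain a grid, and it must let a formula evaluated at one world constrain every point of that grid. In~\cite{HS11}, and in the simplification by Kiero\'nski, Michaliszyn, and Otop~\cite{KMO11}, each task has its own frame conditions and its own reduction. We show that the second task can be treated as a degenerate case of the first. Our frame condition says that a path of two one-way edges either has a shortcut or closes to a square with every other one-way edge leaving its first world. Where the modal formula forbids the shortcut, we get a square. Where the other edge leads to a dead end, there can be no square, and we get the shortcut. The squares form the grid, and the shortcuts connect one world to all of it.

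Section~\ref{sect:previous} compares this with earlier arguments, Section~\ref{sect:main} states the result, and Section~\ref{sect:proof} proves it.

\section{Preliminaries}\label{sect:preliminaries}

Modal formulas are built from propositional variables with the Boolean connectives and the operator $\Box$, and $\Diamond$ stands for $\neg\Box\neg$. A \emph{frame} is a directed graph $(W,R)$, whose vertices are called \emph{worlds}. A \emph{model} $M$ is a frame together with a truth assignment at each world. We have $M,x\models\Box\phi$ if $M,y\models\phi$ for all \emph{successors} $y$ of $x$, that is, for all $y$ with $xRy$. A \emph{dead end} is a world without successors; these are exactly the worlds that satisfy $\Box\bot$. An edge $xRy$ is \emph{one-way} if $yRx$ fails. We write $x\ow y$ for $xRy\wedge\neg\,yRx$.

As in~\cite{HS11}, the \emph{basic frame language} is first-order logic with the binary symbol $R$ and without equality, and first-order formulas carry a hat. A formula is \emph{universal} if it is the universal closure of a quantifier-free formula. A \emph{$\hat\varphi$-model} is a model whose frame satisfies $\hat\varphi$. Each fixed $\hat\varphi$ gives a satisfiability problem:

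\decisionproblem{\sat{\hat\varphi}}{A modal formula $\phi$}{Is $\phi$ true at some world of some $\hat\varphi$-model?}

The \emph{global} problem asks instead for a $\hat\varphi$-model in which $\phi$ is true at all worlds. Hardness always refers to computable many-one reductions.

\section{Relation with previous work}\label{sect:previous}

The proof in~\cite{HS11} simulates equality by symmetric edges, passes to a quotient model, shows that the quotient preserves modal truth, and unfolds it into a grid. This gives hardness of a global problem on reflexive frames. A second reduction leads to the local problem: the grid conditions are relativized to reflexive worlds, and further conditions make an irreflexive world see the rest of the model.

Kiero\'nski, Michaliszyn, and Otop~\cite{KMO11} removed the quotient. They prove the global problem undecidable for the three-variable clause
$$(x\ow y\wedge x\ow z)\rightarrow(yRz\vee zRy),$$
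closing each square through a diagonal successor, and then adapt the second reduction of~\cite{HS11}. According to Michaliszyn~\cite{Mic26}, the journal version~\cite{MOK15} needs only one three-variable clause for the local problem as well. We know this refinement only through that account, so our comparison of proofs is with~\cite{HS11} and~\cite{KMO11}. We claim no record for the size of the frame condition, and we use a fourth variable to keep the argument short. The paper~\cite{Mic26} itself shows that it is undecidable whether a given universal formula yields a decidable local problem. It builds grids by bounding degrees, and eliminates equality afterwards by a quotient.

Several of our ingredients come from this line of work. The world that sees the whole grid is from~\cite{HS11}, and is related to the spy points of hybrid logic~\cite{BS95}. Counting coordinates modulo a constant in order to exclude edges is used in~\cite{HS11,KMO11}, and guarding a clause by one-way edges is from~\cite{KMO11}. The closest relative of our clause is due to Michaliszyn, Otop, and Witkowski~\cite[Sect.~4.1]{MOW12}, who build on~\cite{MO12}. It has the form $(xRy\wedge xRz\wedge yRw)\rightarrow(xRw\vee zRw)$, guarded by degree conditions that use inequality. It is applied to global satisfiability, on grids with auxiliary worlds in each square, and is accompanied by a separate transitivity clause.

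We add two observations. First, if the grid is given two-way edges of length two, then one-way guards can replace the degree guards and the auxiliary worlds. Second, a single dead end turns the resulting clause into the transitivity that the local problem requires. Consequently there is only one reduction, with no quotient, no distinction between reflexive and irreflexive worlds, no relativization, and no passage to a submodel. The grid is obtained by one induction, each step of which applies the clause once to close a square.

\section{Main Result}\label{sect:main}

\begin{theorem}[Hemaspaandra and Schnoor~\cite{HS11}]\label{theorem:main}
There is a universal formula $\hat\varphi$ of the basic frame language for which \sat{\hat\varphi} is \CORE-complete.
\end{theorem}

Membership in \CORE\ holds for every first-order $\hat\varphi$. Indeed, let $\mathit{ST}_x(\phi)$ be the standard translation of $\phi$ into first-order logic~\cite[Sect.~2.4]{BRV01}. Then $\phi$ is a negative instance exactly if $\hat\varphi\rightarrow\forall x\,\neg\mathit{ST}_x(\phi)$ is valid, and the valid first-order formulas are recursively enumerable. The next section proves hardness for the formula $\fsq$ of Definition~\ref{def:square}.

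\section{Proof of the main result}\label{sect:proof}

\subsection{Tiling the grid}

We call the elements of $\N^2$ \emph{cells}, and put $h=(1,0)$ and $v=(0,1)$. The letter $e$ always ranges over $\{h,v\}$. A \emph{tiling system} $D=(T,t_0,A_h,A_v)$ consists of a finite set $T$ of tiles, a tile $t_0\in T$, and relations $A_h,A_v\subseteq T^2$. A \emph{$D$-tiling} is a map $\tau\colon\N^2\to T$ such that $\tau(0,0)=t_0$ and $(\tau(p),\tau(p+e))\in A_e$ for all cells $p$ and both $e$.

\decisionproblem{\tiling}{A tiling system $D$}{Is there a $D$-tiling?}

\begin{theorem}[Wang~\cite{Wan63}; see {\cite[Sect.~5.6]{LP98}}]\label{theorem:tiling}
From a Turing machine one can compute a tiling system that has a tiling if and only if the machine does not halt on the empty input. Hence \tiling\ is \CORE-hard.
\end{theorem}

This is the elementary, origin-constrained version of the domino problem, in which the rows spell out successive configurations of the machine. It is the only result we cite for the lower bound.

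\subsection{Expressing the grid: The first-order clause}

\begin{definition}\label{def:square}
The formula $\fsq$ is
$$\forall xyzw\ \big((x\ow y\ \wedge\ x\ow z\ \wedge\ y\ow w)\rightarrow(xRw\vee zRw)\big).$$
\end{definition}

This is a universal formula of the basic frame language. Think of $x$ as the lower left corner of a square, of $y$ and $z$ as its right and upper neighbors, and of $w$ as the opposite corner. The clause asks for the diagonal or the top side. The following frame will carry our intended models.

\begin{definition}
The frame $G$ consists of the cells and two more worlds $r$ and $d$. The world $r$ has an edge to every other world, and $d$ is a dead end. The successors of a cell $p$ are the cells among $p+h$, $p+v$, $p\pm2h$, $p\pm2v$.
\end{definition}

\begin{lemma}\label{lemma:frame}
The frame $G$ satisfies $\fsq$.
\end{lemma}

\begin{proof}
Let $x\ow y$, $x\ow z$, and $y\ow w$. No edge enters $r$, so $w\neq r$, and $x=r$ implies $xRw$. Otherwise all four worlds are cells. Edges of length two go both ways, so each of the three given edges is a step by $h$ or by $v$. Thus either $w$ is $x+2h$ or $x+2v$, and then $xRw$, or $w=x+h+v$, and then $zRw$.\qed
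\end{proof}

\subsection{Expressing the grid: The modal formula}

A \emph{color} is an element of $(\Z/4\Z)^2$, and the color of a cell $p$ is $p\bmod4$. For a tiling system $D$, we use a variable $u$, a variable $q_c$ for each color $c$, and each tile as a variable.

\begin{definition}
For a color $c$, let $\psi_c$ be the conjunction of the following formulas, taken for both $e\in\{h,v\}$:
\begin{align}
&\Diamond q_{c+e},\label{eq:succ}\\
&\Box(q_{c+e}\rightarrow\Box\neg q_c),\label{eq:oneway}\\
&\Box\neg q_{c+h+v},\label{eq:diag}\\
&\textstyle\bigvee_{t\in T}t\ \wedge\ \bigwedge_{(s,t)\in T^2\setminus A_e}\big(s\rightarrow\Box\neg(q_{c+e}\wedge t)\big).\label{eq:tiles}
\end{align}
The formula $\phi_D$ is
$$u\wedge\Box\Box\neg u\ \wedge\ \Diamond\Box\bot\ \wedge\ \Diamond(q_{(0,0)}\wedge t_0)\ \wedge\ \Box\textstyle\bigwedge_c(q_c\rightarrow\psi_c).$$
\end{definition}

So (\ref{eq:succ}) provides right and upper neighbors, (\ref{eq:oneway}) makes the edges to them one-way, (\ref{eq:diag}) forbids diagonals, and (\ref{eq:tiles}) states the tiling rules. We will not need colors or tiles to be unique at a world.

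The formula $\phi_D$ imposes these conditions only on the direct successors of the world where it is evaluated. The next lemma uses the dead end to show that this is enough.

\begin{lemma}\label{lemma:step}
Let $M$ be a $\fsq$-model with $M,r\models\phi_D$. Call $x$ a \emph{$c$-world} if $rRx$ and $M,x\models q_c$; in particular, $c$-worlds satisfy $\psi_c$. If $x$ is a $c$-world, $xRy$, and $M,y\models q_{c+e}$, then $x\ow y$ and $y$ is a $(c+e)$-world.
\end{lemma}

\begin{proof}
By (\ref{eq:oneway}) at $x$, no successor of $y$ satisfies $q_c$, so $x\ow y$. Since $r$ satisfies $u\wedge\Box\Box\neg u$, all edges leaving $r$ are one-way, and since $r$ satisfies $\Diamond\Box\bot$, one of them leads to a dead end $d$. Applied to $r\ow x$, $r\ow d$, and $x\ow y$, the clause gives $rRy$ or $dRy$. The latter is impossible, so $rRy$.\qed
\end{proof}

\subsection{\CORE-hardness of satisfiability}

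Clearly $\phi_D$ can be computed from $D$. By Theorem~\ref{theorem:tiling}, the following therefore completes the proof of Theorem~\ref{theorem:main}.

\begin{theorem}\label{theorem:reduction}
A $D$-tiling exists if and only if $\phi_D$ is true at some world of some $\fsq$-model.
\end{theorem}

\begin{proof}
Let $\tau$ be a $D$-tiling. On the frame $G$, make $u$ true at $r$, make $q_{p\bmod4}$ and $\tau(p)$ true at each cell $p$, and make everything else false. This is a $\fsq$-model by Lemma~\ref{lemma:frame}. The first four conjuncts of $\phi_D$ hold at $r$, since $r$ has no predecessor and has edges to $d$ and to $(0,0)$. As no $q_c$ holds at $d$, it remains to check $\psi_c$ at a cell $p$ of color $c$. An edge between cells changes the color by $h$, $v$, $2h$, or $2v$, and modulo $4$ none of these equals $-h$, $-v$, or $h+v$. This gives (\ref{eq:oneway}) and (\ref{eq:diag}). Moreover, $p$ has exactly one successor of color $c+e$, namely $p+e$. This gives (\ref{eq:succ}) and, since $\tau$ is a tiling, (\ref{eq:tiles}).

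Conversely, let $M$ be a $\fsq$-model with $M,r\models\phi_D$. We choose for every cell $p$ a $(p\bmod4)$-world $f(p)$. Let $f(0,0)$ be a successor of $r$ that satisfies $q_{(0,0)}\wedge t_0$. Using (\ref{eq:succ}) and Lemma~\ref{lemma:step}, choose first the bottom row and then each column, so that for all $i,j\in\N$,
$$f(i,0)\ow f(i+1,0)\qquad\mbox{and}\qquad f(i,j)\ow f(i,j+1).$$
We claim that $f(i,j)\ow f(i+1,j)$ for all $i$ and $j$, and use induction on $j$. The case $j=0$ holds by construction. For the step from $j$ to $j+1$, put
$$x=f(i,j),\quad y=f(i+1,j),\quad z=f(i,j+1),\quad w=f(i+1,j+1).$$
We have $x\ow y$ by induction, and $x\ow z$ and $y\ow w$ by construction. Since (\ref{eq:diag}) at $x$ excludes $xRw$, the clause gives $zRw$. This edge is one-way by Lemma~\ref{lemma:step}, which proves the claim.

Thus $f(p)\,R\,f(p+e)$ for all cells $p$ and both $e$. By the first part of (\ref{eq:tiles}), we can pick for each $p$ a tile $\tau(p)$ that is true at $f(p)$, with $\tau(0,0)=t_0$. By the second part, $(\tau(p),\tau(p+e))\in A_e$. Hence $\tau$ is a $D$-tiling.\qed
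\end{proof}

\end{document}
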